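# Ads that Differ: Near-Optimal Ordering and Timing of Heterogeneous Ads under Fatigue

Claude

*Autonomous unpublished manuscript*

## Abstract

Every advertisement (ad) tires the user, and the fatigue lowers the return of the ads that follow. When fatigue decays exponentially and all ads are identical, the best schedule is known (Darmasubramanian, Pareek, Khan, and Agarwal, 2025).

We give each ad its own *annoyance* and its own *sensitivity* to fatigue, and ask in which order, and at what times, such ads should be shown. Without decay, Smith's rule solves the problem by sorting on the ratio of annoyance to sensitivity. With decay, this rule can lose an unbounded factor, and we prove that the problem is NP-hard for every fixed decay rate and horizon.

Our main result is that an optimal order is nevertheless almost sorted. Once the ratios are rounded to relative precision $\epsilon$, there is an optimal schedule in which the ads below any ratio threshold form only $O(\log(1/\epsilon))$ consecutive runs, however many ads there are. This gives a polynomial-time approximation scheme, which is fully polynomial when the number of distinct ratios is bounded. We also show that sorting is exactly optimal when the ads differ in only one of the two attributes.

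## 1 Introduction

A platform that fills a session with ads rarely has identical ads to fill it with. For example:

- A video stream mixes loud commercials with quiet sponsor messages.
- An app sends routine reminders along with a few valuable offers.
- A podcast carries campaigns that depend to different degrees on an attentive listener.

Darmasubramanian, Pareek, Khan, and Agarwal [DPKA25] proposed a model in which an ad shown at time $t'$ reduces the reward of an ad shown at a later time $t$ in proportion to $\delta^{t-t'}$. They solved it for homogeneous ads. The optimum stacks some ads at the two ends of the horizon and spaces the rest evenly. Since those ads are interchangeable, the problem is convex and no order has to be chosen.

Real ads differ measurably in how much they annoy [GMS13]. We therefore let ad $i$ add $a_i$ to the user's fatigue and lose $b_i$ per unit of fatigue that it meets. There is now one convex problem for each of the $n!$ orders.

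**Question 1.1.** *When the ads differ, what does an optimal order look like?*

If fatigue never decays, one should sort by $a_i/b_i$ [Smi56]. With decay, sorting remains optimal if a more annoying ad is never more sensitive (Theorem 5.1), but in general it can be arbitrarily bad (Section 6).

To measure the distance from sorted, we define the *width* of an order. It is the largest number of consecutive runs formed by the $k$ ads of smallest ratio, over all $k$. An arbitrary order can have width about $n/2$. We prove that some optimal schedule has width $O(\log(1/\epsilon))$ whenever distinct ratios differ by a factor of at least $1+\epsilon$. If there are $m$ distinct ratios, some optimal schedule has width $O(m)$ (Theorem 4.9). Neither bound depends on $n$, the decay rate, or the horizon.

**Question 1.2.** *Can the best order and times be computed efficiently?*

Exact optimization is NP-hard for every fixed rational $\delta\in(0,1)$ and horizon $T>0$, even when $a_i=b_i$ for all $i$ (Theorem 5.3). The width bound, however, gives a $(1+\epsilon)$-approximation in time
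$$(N/\epsilon)^{O(\min\{m,\ \log(1/\epsilon)\})},$$
where $N$ is the size parameter of Section 2 (Theorem 4.10). The hard instances have $m=1$, so the fully polynomial scheme for bounded $m$ cannot be made exact unless P = NP.

The proof has four steps. (1) Each group of simultaneous ads occupies an interval on the fatigue axis, and the loss and duration of a schedule depend only on these intervals. (2) A cut-and-paste argument shows that few groups of two or more ads overlap on this axis. (3) Exchange arguments show that, at each scale, only a constant number of groups hold an ad on the wrong side of a given threshold. (4) The groups can be reordered so that they pass each threshold a constant number of times.

### 1.1 Related Work

**Homogeneous ads.** The closest work is [DPKA25], which is the case $a_i=b_i=1$. It names ad-specific information as a future direction but does not pose the ordering problem. Emmerich [Emm26] studies equal points under the kernels $e^{-|x-y|^q}$. He records the first-order condition in gap variables, whose weighted form appears in our Lemma 4.1. We know of no earlier hardness result or approximation guarantee for unequal ads in this model.

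**Divisible effort.** Profiles that are high at both ends and low in the middle also arise in trade execution [OW13] and in the management of fatigue [BZ19]. There the quantity being scheduled is divisible, so there is nothing to order.

**Externalities between ads.** In the cascade model [KM08], an ad affects later ads through a continuation probability. In the spatial model of [AWZ26], the discount on a slot depends on which other slots are occupied. Our externality depends on both ads and on the freely chosen time between them.

**Machine scheduling.** For $\delta=1$, our loss is total weighted completion time up to a constant [Smi56]. We take the view of jobs as intervals of a state variable, and the splicing of closed loops into a tour, from Gilmore and Gomory [GG64]. Their intervals are part of the input, whereas ours must be chosen. Our dynamic program is in the spirit of the one for pyramidal tours [GLS85] and uses standard trimming [IK75, Woe00]. Exponential decay also appears, with other objectives, in temperature-aware scheduling [CDHR08] and service design [DKR16].

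### 1.2 Organization

Section 2 defines the problem, Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 treats exact optimization. Section 6 draws consequences, and Section 7 lists what remains open.

## 2 Problem Description

We are given $\delta\in(0,1)$, a horizon $T>0$, and $n\ge2$ instantaneous ads. Ad $i$ has annoyance $a_i>0$ and sensitivity $b_i>0$. We rescale time so that the decay is $e^{-t}$ and the horizon is $\tau=T\ln(1/\delta)$.

A *schedule* is a total order $\prec$ on the ads, together with times $t_i\in[0,\tau]$ that are non-decreasing along $\prec$. The goal is to minimize the *loss*
$$L=\sum_{j\prec i}a_jb_i\,e^{-(t_i-t_j)}.$$
A minimizer exists by compactness. For a set $X$ of ads, $a(X)$ and $b(X)$ denote its total annoyance and total sensitivity.

We index the ads by non-decreasing *ratio* $a_i/b_i$, breaking ties arbitrarily, and write $m$ for the number of distinct ratios. The instance is *$\epsilon$-separated* if distinct values of $\frac12\ln(a_i/b_i)$ differ by at least $\epsilon$. A *run* of a set of ads is a maximal group of its members that are consecutive in $\prec$. The *width* of a schedule is the maximum over $k$ of the number of runs of $\{1,\dots,k\}$.

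Running times count arithmetic operations, including $\exp$ and $\ln$, in terms of
$$N=n+\tau+\ln\frac{\max_i a_i}{\min_i a_i}+\ln\frac{\max_i b_i}{\min_i b_i}.$$
For fixed $\delta$ and $T$, this is polynomial in the input length. The binary search of [DPKA25] also uses a number of steps that grows linearly with $\tau$.

## 3 Near-Optimal Algorithm for Heterogeneous Ads

The algorithm inserts the ads in order of ratio and maintains a short list of partial runs.

A *block* is a sequence of ads with non-decreasing times. Its *summary* consists of its first time, its last time, and the three numbers
$$X=\sum_j a_je^{t_j},\qquad Y=\sum_j b_je^{-t_j},\qquad Z=\text{the loss among its own ads}.$$
Two blocks can be concatenated if the first ends no later than the second starts. The three numbers of the concatenation are
$$(X+X',\quad Y+Y',\quad Z+Z'+XY').\tag{1}$$

Let $\zeta=\epsilon/n$. The *signature* of a list of blocks records, for each block in turn, its first and last time and the values $\lfloor\zeta^{-1}\ln X\rfloor$, $\lfloor\zeta^{-1}\ln Y\rfloor$, $\lfloor\zeta^{-1}\ln Z\rfloor$. A special symbol is used when $Z=0$.

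**Algorithm 1** (near-optimal order and times).

1. **Input:** $(a_i,b_i)_{i\le n}$, $\tau$, and $\epsilon\in(0,1/2]$.
2. Increase each $b_i$ by a factor less than $e^{2\epsilon}$ so that $\frac12\ln(a_i/b_i)\in\epsilon\mathbb Z$.
3. Let $K=O(\min\{m,\log(1/\epsilon)\})$ be the width bound of Theorem 4.9. Divide $[0,\tau]$ into $\lceil\tau/\epsilon\rceil$ equal parts, whose endpoints are the *grid times*. Store the empty list.
4. For $k=1,\dots,n$, replace the stored lists as follows.
   - In each stored list, insert ad $k$ as a one-ad block, at every position and with every grid time.
   - Concatenate the new block with neither, either, or both of its neighbors, in all valid ways.
   - Discard lists with more than $K$ blocks, and keep one list per signature.
5. **Return** the stored one-block list with the smallest $Z$.

## 4 Analysis of Our Algorithm

Sections 4.1–4.4 prove the width bound, following the four steps from the introduction. Section 4.5 then bounds the error of Algorithm 1.

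### 4.1 Pods can be Reordered

A *moment* is a time $t$ together with a split of the order into past ads, with times at most $t$, and future ads, with times at least $t$. The *fatigue* and the *stake* at that moment are
$$F=\sum_{j\text{ past}}a_je^{-(t-t_j)},\qquad G=\sum_{i\text{ future}}b_ie^{-(t_i-t)}.$$
Passing ad $i$ adds $a_i$ to $F$ and subtracts $b_i$ from $G$. During idle time, $F$ decays and $FG$ is constant. If $F_i$ is the fatigue just before ad $i$ and $G_i$ is the stake just after it, then
$$L=\sum_ib_iF_i=\sum_ia_iG_i.\tag{2}$$

A *pod* is a maximal set of ads shown at the same time. It is *compound* if it has at least two ads, and *inner* if it is neither the first pod nor the last. A *pause* is the idle stretch between two consecutive pods, including its two end moments.

**Lemma 4.1.** *An optimal schedule starts at $0$, ends at $\tau$, and has non-decreasing ratios within each pod. There is a constant $P>0$ such that $FG=P$ in every pause and $FG\le P$ between consecutive ads of a pod.*

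*Proof.* Unused time at either end could be placed between two ads, which would lower $L$. Swapping ad $j$ with the next ad $i$ of its pod changes $L$ by $a_ib_j-a_jb_i$, which gives the claim on ratios. Finally, the derivative of $L$ with respect to the gap between two consecutive ads is $-FG$, evaluated in that gap. Time can be moved from a positive gap to any other gap, so $FG$ takes its largest value in every positive gap. ∎

The *bottom* $\ell_C$ and the *top* $h_C$ of a pod $C$ are the fatigue just before and just after it, except that we set $h_C=\infty$ for the last pod. The *span* of $C$ is the open interval $(\ell_C,h_C)$. The first pod has bottom $0$, and every other bottom is strictly below the preceding top.

An order of the pods is *admissible* if it keeps the first and last pods in place and each bottom is at most the preceding top.

**Lemma 4.2.** *In an optimal schedule, every inner pod satisfies $\ell_Ch_C=P\,a(C)/b(C)$. Moreover, every admissible order of the pods is the order of an optimal schedule.*

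*Proof.* For an inner pod, $a(C)=h_C-\ell_C$, and $b(C)=P/\ell_C-P/h_C$ by Lemma 4.1. Dividing gives the first claim.

Given an admissible order, wait for time $\ln(h_C/\ell_{C'})$ between consecutive pods $C$ and $C'$. Every ad meets the same fatigue as before, so the loss is unchanged by (2). The duration is
$$\sum_{C\text{ not last}}\ln h_C-\sum_{C\text{ not first}}\ln\ell_C,\tag{3}$$
which does not depend on the order. ∎

**Conventions for Sections 4.2–4.4.** We fix an optimal schedule with as many pods as possible. Adjacent ads of equal ratio in a pod can be swapped for free, so we take each pod to be in index order. We divide all $b_i$ by $P$, which affects neither optimality nor separation, so that $P=1$. Put
$$r_i=\sqrt{a_i/b_i},\qquad r_C=\sqrt{a(C)/b(C)}.$$
Then $r_C$ lies between the values $r_i$ of the first and last ads of $C$. If $C$ is inner, then $r_C=\sqrt{\ell_Ch_C}$ lies in its span.

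We also use *time reversal*. Reversing the schedule and exchanging $a_i$ with $b_i$ preserves the loss and the number of pods. It sends $r_i$ to $1/r_i$ and the span $(\ell,h)$ to $(1/h,1/\ell)$.

### 4.2 Few Compound Pods Share a Level

A *joint* of a compound pod is the fatigue between two of its consecutive ads. It lies in the span of that pod.

**Lemma 4.3.** *Every joint lies in the spans of at most two pods. Every level $z>0$ lies in the spans of at most four compound pods.*

*Proof.* Consider two pods whose spans contain a level $v$. The first pod after the earlier one that has bottom below $v$ is preceded by a pod with top above $v$. So between the two pods, the fatigue equals $v$ at an interior moment of some pause.

Suppose that a joint $v$ lies in three spans. Then the fatigue equals $v$ at three moments, one inside a pod and two in the interiors of different pauses. These moments cut the schedule into pieces $S_0S_1S_2S_3$, each containing an ad.

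The schedule $S_0S_2S_1S_3$ has the same duration, and every ad meets the same fatigue, so it is optimal. Each of its three seams joins ends from two different cuts, and hence has idle time on at least one side. Two pauses have become three, which contradicts our choice of schedule.

Now suppose that five compound pods have $z$ in their spans, and pick a joint of each. Three of these joints lie weakly on the same side of $z$. The one nearest to $z$ lies in all three spans, contradicting the first claim. ∎

### 4.3 Few Pods Hold an Ad out of Place

An ad that forms an inner pod by itself has $r_i$ in its span. An ad in a compound pod may be shown at a fatigue far from $r_i$. We now show that few pods do this.

Suppose that a set $X$ of consecutive simultaneous ads is placed where the *other* ads produce fatigue $F$ and stake $G$. The terms of $L$ that pair $X$ with the other ads then sum to
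$$b(X)F+a(X)G.\tag{4}$$

**Lemma 4.4.** *Let ad $i$ end a pod with top $x$, and let another pod have top $y$, where $x<y\le r_i$. Then $y<2x$.*

*Proof.* Let $\Delta$ be the time between the two pods, and let $q=e^{-\Delta}$. Move $i$ to the end of the other pod. Whether that pod is earlier or later, (4) changes from $b_i(x-a_i)+a_i/x$ to $b_iy+a_i/y-qa_ib_i$. By optimality,
$$(y-x)\left(\frac{r_i^2}{xy}-1\right)\le a_i(1-q)<x.$$
Since $r_i\ge y$, the left side is at least $(y-x)^2/x$. Hence $y-x<x$. ∎

The next lemma is the main step of the analysis.

**Lemma 4.5.** *Let $u>0$ and $0<\sigma\le1/4$. At most nine pods have their span inside $[u,e^\sigma u]$ and end with an ad $i$ such that $r_i\ge e^{2\sigma}u$.*

*Proof.* Call such pods *bad*. We use the inequality
$$e^\sigma-1<1-e^{-2\sigma}.\tag{5}$$
With $w=e^\sigma$, it is equivalent to $(w-1)(w^2-w-1)<0$, so it holds in our range.

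Let $C$ be bad, with top $x$ and last ad $i$, and write $a,b,r$ for $a_i,b_i,r_i$. The pod $C$ is inner and $r$ is outside its span, so $C$ is compound. Thus $x-a$ is a joint, and $x-a>\ell_C\ge u$.

Let $C'$ be the first later pod with top at least $x$, and let $(\ell',h')$ be its span. Let $D$ be the total amount by which fatigue drops during the pauses between $C$ and $C'$. Between these two pods the fatigue stays in $[x-D,x]$, and $\ell'<x$. There are three cases.

**Case 1: $D<a$ and $h'\le e^\sigma u$.** We show that this is impossible.

The time $\Delta$ between $C$ and $C'$ is less than $a/u$, because fatigue drops at rate $F>u$. Write $q=e^{-\Delta}$, $a'=a(C')=h'-\ell'$, and $b'=b(C')=a'/(\ell'h')$.

Move all of $C'$ to just before ad $i$. Then (4) changes from $b'\ell'+a'/h'=2b'\ell'$ to $b'(x-a)+a'(b+1/x-qb')$. The change in loss, divided by $b'$, equals
$$\frac{(x-\ell')(x-h')}{x}+(1-q)a'-a\left(1-\frac{\ell'h'}{r^2}\right).$$
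The first term is at most $0$. The second is at most $\Delta a'\le a(e^\sigma-1)$. The subtracted term is at least $a(1-e^{-2\sigma})$. By (5) the loss decreases, a contradiction.

**Case 2: $D<a$ and $h'>e^\sigma u$.** We show that at most eight bad pods are in this case.

Among all pods with top above $e^\sigma u$, fix the two with the lowest bottoms, $\lambda_1\le\lambda_2$. (If there is only one such pod, $\lambda_2$ is not needed.) If $C'$ is the first of these, then $\lambda_1=\ell'\in(x-a,x)$.

Otherwise $\lambda_2\le\ell'<x$. Also $\lambda_2\ge x-a$, since the joint $x-a$ would otherwise lie in three spans. So in both situations the span of $C$ contains $\lambda_1$ or $\lambda_2$, and Lemma 4.3 allows at most eight such pods.

**Case 3: $D\ge a$.** We show that every other bad pod has top below $x$, so that at most one bad pod is in this case. Suppose instead that a bad pod $C''\ne C$ has top $y\ge x$. We will move ad $i$, together with some idle time, to the end of $C''$.

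Consider the window that starts just after $i$ and ends at the first moment when the accumulated drop reaches $a$. Let $S$ be the set of ads in the window. The pod $C''$ lies outside it.

Parametrize the idle moments of the window by the accumulated drop $s\in[0,a]$. Then $x-s\le F(s)\le x$. With $\alpha=a/x$, the duration $\Delta=\int_0^a ds/F(s)$ of the window satisfies
$$\alpha\le\Delta\le-\ln(1-\alpha).\tag{6}$$
Let $s_j$ be the drop accumulated before ad $j\in S$, and let $\beta(s)=\sum_{j\in S:\,s_j<s}b_j$. In pauses $G=1/F$, which grows at rate $1/F^2\ge1/x^2$ per unit of $s$. At ad $j$, $G$ falls by $b_j$. Hence
$$\frac1{F(s)}\ge\frac1x+\frac s{x^2}-\beta(s).\tag{7}$$

*Step 1: delete ad $i$ and all idle time in the window.* The fatigue met by $j\in S$ falls by $a-s_j$, and the fatigue at the end of the window is unchanged. By (2) and (7), the loss falls by
$$b(x-a)+\int_0^a\beta(s)\,ds\ \ge\ b(x-a)+\alpha+\frac{\alpha^2}2-\Delta.$$

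The stake just before the position of $i$ was $b+1/x$. It is now $b(S)+1/F(a)$. By (7) this is at least $a/x^2+1/x$, which is at least $b+1/x$ because $r\ge x$. So no earlier stake has decreased, and stakes after the window are unchanged. At the end of $C''$, therefore, the fatigue is still $y$ and the stake is some $G''\ge1/y$.

*Step 2: at the end of $C''$, insert ad $i$ followed by idle time $\Delta$.* The duration is $\tau$ again. The loss rises by
$$by+G''\big((y+a)e^{-\Delta}-y\big)\ \le\ by+(1+a/y)e^{-\Delta}-1.$$
The inequality holds because $\Delta\ge a/y\ge\ln(1+a/y)$, so the factor multiplying $G''$ is at most $0$.

The net change of the two steps is at most
$$b(y-x+a)+\big[(1+a/y)e^{-\Delta}+\Delta\big]-1-\alpha-\frac{\alpha^2}2.$$
The square bracket increases with $\Delta$ for $\Delta\ge\ln(1+a/y)$, so we may substitute the upper bound from (6). We also have
$$(1+a/y)(1-\alpha)-1=-\frac{a(y-x+a)}{xy},\qquad -\ln(1-\alpha)-\alpha-\frac{\alpha^2}2\le\frac{\alpha^3}{3(1-\alpha)}.$$
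The net change is therefore at most
$$-\alpha\cdot\frac{y-x+a}{y}\left(1-\frac{xy}{r^2}\right)+\frac{\alpha^3}{3(1-\alpha)}.$$
Now $(y-x+a)/y\ge\alpha$ since $y\ge x$. Moreover $xy/r^2\le e^{-2\sigma}$, and $\alpha/(1-\alpha)=a/(x-a)\le e^\sigma-1$. So the change is at most
$$-\alpha^2\left[(1-e^{-2\sigma})-\tfrac13(e^\sigma-1)\right],$$
which is negative by (5). This contradiction settles Case 3, and there are at most $8+1$ bad pods. ∎

Call a compound pod *$z$-early* if its top $h$ is at most $z$ and its last ad has $r_i\ge z$. Its *depth* is $\ln(z/h)$.

**Corollary 4.6.** *If $0<\sigma\le1/4$ and $s\ge\sigma$, at most $13$ of the $z$-early pods have depth in $[s,s+\sigma)$. At most $39$ of the $z$-early pods have depth at least $1/4$.*

*Proof.* Put $u=ze^{-s-\sigma}$, so that $e^{2\sigma}u\le z$. The span of a pod with depth in $[s,s+\sigma)$ either contains $u$ or lies inside $[u,e^\sigma u]$. Lemmas 4.3 and 4.5 bound the number of such pods by $4+9$.

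By Lemma 4.4, any two depths differ by less than $\ln2<3/4$. So three intervals of length $1/4$, starting from the smallest depth that is at least $1/4$, cover all such depths. ∎

Call a compound pod *$z$-mixed* if its first ad has $r_i\le z$ and its last ad has $r_i\ge z$.

**Lemma 4.7.** *There are $O(m)$ compound pods. If the instance is $\epsilon$-separated with $\epsilon\le1/2$, then for every $k$ there are $O(\log(1/\epsilon))$ pods that are $r_k$-mixed.*

*Proof.* At most $4m$ compound pods have some $r_i$ in their span. Any other inner compound pod $C$ has its span between two consecutive values $z<z'$ of the $r_i$, because its span contains $r_C$. Its first ad then has $r_i\le z$, and its last ad has $r_i\ge z'$.

Let $\sigma=\frac12\ln(z'/z)$. At most four of the pods between $z$ and $z'$ contain $\sqrt{zz'}$ in their span. Those below this level are $z'$-early with depth in $[\sigma,2\sigma)$, so there are at most $39$ by Corollary 4.6. Time reversal handles those above it. This proves the first claim.

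Now let $z=r_k$. A $z$-mixed pod has $z$ in its span, or is $z$-early, or is $(1/z)$-early after time reversal. At most four are of the first kind, so by symmetry it suffices to count $z$-early pods.

Apply Corollary 4.6 with $s=\sigma=\epsilon/2,\ \epsilon,\ 2\epsilon,\dots$ as long as $\sigma\le 1/4$, and then use its second part. This shows that $O(\log(1/\epsilon))$ of the $z$-early pods have depth at least $\epsilon/2$.

Of the rest, at most four contain $ze^{-\epsilon/2}$ in their span. The others have their span inside $[ze^{-\epsilon/2},z]$. For these $r_C<z$, so by separation the first ad has $r_i\le ze^{-\epsilon}$. After time reversal, Lemma 4.5 with $u=1/z$ and $\sigma=\epsilon/2$ shows that there are at most nine. ∎

### 4.4 An Optimal Schedule of Small Width

We have bounded the disorder inside the pods. It remains to put the pods themselves in a good order.

**Lemma 4.8.** *There is an admissible order in which, for every $k$, the number of runs of $\{1,\dots,k\}$ is at most an absolute constant plus the number of $r_k$-mixed pods.*

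*Proof.* View an admissible order as a walk on the fatigue axis from $0$ to $\infty$. The walk climbs through each span exactly once and may descend freely between climbs. We build it in three stages. Recall that in an inclusion-minimal cover of an interval by open intervals, each point is covered at most twice, and consecutive intervals from left to right overlap.

*Stage 1.* For any $v>0$, the first pod of our schedule with top above $v$ has bottom below $v$. So the spans cover $(0,\infty)$. Take a minimal subcover $\mathcal E$, which necessarily includes the first and last pods. Climb its spans from left to right, descending through each overlap.

*Stage 2.* Let $U$ be the union of the spans of the pods outside $\mathcal E$, and let $(\lambda,\lambda')$ be a component of $U$. We claim that $[\lambda,\lambda']$ meets one of the closed descents of Stage 1.

Suppose not. Then $[\lambda,\lambda']$ lies in the span of one pod $E\in\mathcal E$ and meets no other span from $\mathcal E$. Since $\lambda,\lambda'\notin U$, the pod $E$ is the only one whose span contains $\lambda$ or $\lambda'$. In the original schedule, the first pod with top above $\lambda$ has $\lambda$ in its span, so it is $E$. Likewise, the last pod with bottom below $\lambda'$ is $E$. A pod with span inside $(\lambda,\lambda')$ must then come both after and before $E$. This contradiction proves the claim.

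At a point of that descent with level $v\in[\lambda,\lambda']$, splice in the following loop. Descend to $\lambda$. Then traverse, as in Stage 1, a minimal cover of $(\lambda,\lambda')$ by spans of pods outside $\mathcal E$. Finally descend from $\lambda'$ to $v$. Do this for every component of $U$, and call the resulting walk the *skeleton*.

The descents of the skeleton cover $U$. Every level lies in the closures of $O(1)$ of its spans. A walk that leaves a level and returns to it must be climbing at that level on leaving or on returning. So the skeleton visits each level $O(1)$ times.

*Stage 3.* For each $v\in U$, fix one point at level $v$ on a descent of the skeleton. Attach there all remaining pods with $r_C=v$, in order of their smallest index. Each is attached as a loop that descends to $\ell_C$, climbs to $h_C$, and descends to $v$. We now have an admissible order of all pods.

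To count runs, assign to each inner pod of the skeleton the point at level $r_C$ on its climb. Every inner pod now has a point on the skeleton at level $r_C$, and the pods occur in the order of these points.

Fix $k$ and let $z=r_k$. Set aside the first pod, the last pod, and the $z$-mixed pods. A remaining pod with $r_C<z$ lies entirely in $\{1,\dots,k\}$, and one with $r_C>z$ lies entirely outside it. Those with $r_C=z$ are single ads, and at each point of the skeleton they appear in index order. Since the skeleton visits $z$ only $O(1)$ times, the remaining pods give $O(1)$ runs. Each pod that was set aside is in index order, so putting it back adds at most one run. ∎

Lemmas 4.2, 4.7 and 4.8 together give our structure theorem.

**Theorem 4.9.** *Every instance has an optimal schedule of width $O(m)$. If it is $\epsilon$-separated with $\epsilon\le1/2$, it has an optimal schedule of width $O(\min\{m,\log(1/\epsilon)\})$. The implied constants are absolute.*

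### 4.5 Approximating the Optimal Loss

**Theorem 4.10.** *Algorithm 1 returns a schedule whose loss is at most $e^{5\epsilon}$ times the optimum, in time $(N/\epsilon)^{O(\min\{m,\log(1/\epsilon)\})}$.*

*Proof.* Line 2 multiplies the loss of every schedule by a factor in $[1,e^{2\epsilon}]$. It makes the instance $\epsilon$-separated, keeps the ratios sorted, and does not increase $m$.

By Theorem 4.9, the rounded instance has an optimal schedule of width at most $K$. Round its times down to the grid and keep its order. Each term of the loss grows by a factor of at most $e^\epsilon$. Call the result $S^*$, and let $S^*_k$ be the list of runs of $\{1,\dots,k\}$ in $S^*$.

We claim that after round $k$, some stored list matches $S^*_k$ block by block in the following sense:

- the first and last times agree;
- $X$ and $Y$ are at most $e^{k\zeta}$ times their values in $S_k^*$;
- $Z$ is at most $e^{2k\zeta}$ times its value in $S_k^*$.

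This holds for $k=0$. The insertion and concatenations that turn $S^*_{k-1}$ into $S^*_k$ are valid for the matching stored list, because the times agree. By (1), they preserve the factors from round $k-1$. Replacing the result by a list with the same signature costs a further factor of at most $e^\zeta$. This proves the claim.

For $k=n$, the claim gives a complete schedule with loss at most $e^{2\epsilon}L(S^*)$. The three error factors multiply to $e^{5\epsilon}$.

Each of $\ln X$, $\ln Y$, and $\ln Z$ (when $Z\neq0$) ranges over an interval of length $O(N)$. So a block has $(N/\epsilon)^{O(1)}$ possible signatures, and a list has $(N/\epsilon)^{O(K)}$. The running time follows. ∎

## 5 Analysis of Exact Optimization

We now consider two extremes. Sorting is optimal when annoyance and sensitivity are oppositely ordered, and the problem is NP-hard when they are equal.

### 5.1 When Sorting is Optimal

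**Theorem 5.1.** *If $a_1\le\dots\le a_n$ and $b_1\ge\dots\ge b_n$, then the order $1,2,\dots,n$ is optimal for every $\delta$ and $T$.*

*Proof.* Let $\Pi(a)$ be the convex hull of the permutations of the vector $a$, and define $\Pi(b)$ likewise. Minimize
$$\sum_{j<i}a'_jb'_ie^{-(t_i-t_j)}$$
over $a'\in\Pi(a)$, $b'\in\Pi(b)$, and $0\le t_1\le\dots\le t_n\le\tau$. This relaxes our problem, so it suffices to find a minimizer with $a'=a$ and $b'=b$.

Take any minimizer. Let $p_k$ and $q_k=p_k+a'_k$ be the fatigue before and after position $k$. Let $p_{(k)}$ and $q_{(k)}$ be their increasing rearrangements, and put $a''_k=q_{(k)}-p_{(k)}$.

First, $a''\in\Pi(a)$. Indeed, the sorted pairing is reached by repeatedly exchanging the right endpoints of two nested intervals. Each exchange replaces two lengths by two intermediate lengths with the same sum, which preserves membership in $\Pi(a)$.

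Second, $p_{(k+1)}\le q_{(k)}$ for $k<n$. To see this, let $v=q_{(k)}$. At least $k$ positions have $q_j\le v$, and these have $p_j\le v$. If there are exactly $k$, then the first position with $q_j>v$ also has $p_j\le v$.

We can therefore show annoyance $a''_k$ at fatigue $p_{(k)}$, for $k=1,\dots,n$. This takes time
$$\sum_{k<n}\ln q_{(k)}-\sum_{k>1}\ln p_{(k)}\ \le\ \sum_{k<n}\ln q_k-\sum_{k>1}\ln p_k\ \le\ \tau.$$
With sensitivities $b$, its loss is $\sum_k b_kp_{(k)}\le\sum_k b'_kp_k$ by the rearrangement inequality. So it is again a minimizer, and in particular it is an optimal schedule for the ads $(a''_k,b_k)$.

In this schedule the stakes $G_k$ are non-increasing. This is clear across a zero gap. Across a positive gap, Lemma 4.1 gives $G_k=P/q_{(k)}\ge P/q_{(k+1)}\ge G_{k+1}$. The loss is $\sum_ka''_kG_k$, and the stakes do not depend on $a''$. By the rearrangement inequality, replacing $a''$ by $a$ does not increase it. ∎

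The theorem covers all instances with equal annoyances and all instances with equal sensitivities. Once the order is known, the times solve a convex program.

### 5.2 Hardness for Every Decay Rate and Horizon

In this subsection $a_i=b_i=w_i$, which we call the *weight* of ad $i$. Let $W=\sum_iw_i$, and let $F_{\rm end}$ be the fatigue at time $\tau$ after all ads. Tracking the changes of $F$ and of $F^2/2$ gives
$$W=F_{\rm end}+\int_0^\tau F\,dt,\qquad L+\tfrac12\sum_iw_i^2=\tfrac12F_{\rm end}^2+\int_0^\tau F^2dt.$$
So minimizing $L$ is the same as minimizing
$$Q:=L+\tfrac12\sum_iw_i^2-2W+\tau+2=\tfrac12(F_{\rm end}-2)^2+\int_0^\tau(F-1)^2dt.\tag{8}$$
Define
$$\Phi(y)=\int_1^y\frac{(v-1)^2}{v}\,dv=\frac{y^2}2-2y+\ln y+\frac32,\qquad\chi(w)=\min_{\ell>0}\big[\Phi(\ell+w)-\Phi(\ell)\big].$$
The bracket has derivative $w-w/(\ell(\ell+w))$, so its minimum is attained at $\ell(\ell+w)=1$. The function $\chi$ is increasing, and $\chi(w)\le\Phi(1+w)\le w^3/3$. For $w\le1$, the minimizing interval lies in $(0,2]$, so $\chi(w)\ge w^3/24$.

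**Lemma 5.2.** *Consider a schedule that starts at $0$ and ends at $\tau$, and whose first and last pods have weights $W_1$ and $W_2$. If the fatigue drops by $\xi$ in some pause, then $Q\ge\chi(\xi)$. Moreover,*
$$Q\ge\Phi(W_1)+\Phi(W_2)+\sum_{i\text{ in an inner pod}}\chi(w_i).$$
*Equality holds if $F_i(F_i+w_i)=1$ for every ad in an inner pod and the last pod has bottom $1/W_2$.*

*Proof.* A pause from level $h$ down to level $h'$ contributes $\Phi(h)-\Phi(h')$ to the integral in (8). This gives the first claim. Let $\ell$ be the bottom of the last pod. Summing over the pauses and regrouping,
$$Q=\Phi(W_1)+\sum_{i\text{ in an inner pod}}\big[\Phi(F_i+w_i)-\Phi(F_i)\big]+\Big[\tfrac12(\ell+W_2-2)^2-\Phi(\ell)\Big].$$
The last bracket has derivative $W_2-1/\ell$ in $\ell$. Its minimum is at $\ell=1/W_2$ and equals $\Phi(W_2)$. ∎

**Theorem 5.3.** *For all fixed rationals $\delta\in(0,1)$ and $T>0$, minimizing $L$ is NP-hard, even when $a_i=b_i$ for all $i$.*

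*Proof.* We reduce from Partition, the NP-complete problem of splitting given non-negative integers into two parts of equal sum [Kar72]. Given $x_1,\dots,x_p$ with sum $X$, take the numbers $X+1+x_i$ together with $p$ copies of $X+1$. An equal split must have $p$ numbers on each side, so the answer is unchanged. We may also pad the $x_i$ with zeros first.

We may thus assume that the input consists of positive integers $s_1,\dots,s_k$ within a factor $2$ of each other, with sum $\Sigma$, and that $k$ is large in terms of $\tau$. Implied constants below depend only on $\tau$.

Let $c=1+k^{-2}$ and $\theta=(\tau-2\ln c)/(2k^4)$. Create two kinds of ads:

- $k$ *heavy* ads, of weights $2cs_i/\Sigma\ge1/k$;
- $k^4$ *fillers*, each of weight $f=2\sinh\theta=\Theta(k^{-4})$.

Put $Q^*=2\Phi(c)+k^4\chi(f)=O(k^{-6})$.

*Suppose that an equal split exists.* Use its two halves, each of weight $c$, as the first and last pods. Give every filler the span $(e^{-\theta},e^\theta)$, and give the last pod the bottom $1/c$. By (3), the duration is $2\ln c+2k^4\theta=\tau$. By Lemma 5.2, $Q=Q^*$.

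*Suppose that no equal split exists.* We show that an optimal schedule has $Q\ge Q^*+\Omega(k^{-8}\Sigma^{-2})$. We may assume that $Q\le Q^*+k^{-6}$.

By Lemma 5.2, the drop in any pause of any optimal schedule is at most some $\xi=O(k^{-2})$. By (8), $F_{\rm end}=2+o(1)$, so the total drop is $W-F_{\rm end}=\tau+o(1)$. Hence there are at least two inner pods.

Let $\rho=\sqrt P$. By Lemma 4.2, an inner pod has $\ell h=\rho^2$, so $0<\rho-\ell\le h-\rho$. Any pod followed by an inner pod therefore has top at most $\rho+\xi$. If that pod is itself inner, its bottom is at least $\rho-\xi$ and its weight is at most $2\xi$. Applying this to the first two pods gives $|W_1-\rho|\le\xi$.

The reversed schedule is optimal for the same instance and has the same $P$. So $|W_2-\rho|\le\xi$ as well, and every inner pod has weight at most $2\xi<1/k$. All heavy ads are therefore in the two end pods.

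If the end pods also hold $j$ fillers, then $W_{1,2}=c'\pm\eta$, where $c'=c+jf/2$ and $|\eta|\le\xi$. For large $k$ we have $c'^2-\eta^2\ge c$. Using $\ln(1-x)\ge -x/(1-x)$,
$$\Phi(W_1)+\Phi(W_2)=2\Phi(c')+\eta^2+\ln\left(1-\frac{\eta^2}{c'^2}\right)\ge2\Phi(c')+\eta^2\left(1-\frac1c\right).$$
Since $\Phi$ is convex on $[1,\infty)$ and $\Phi'(c)=k^{-4}/c$, Lemma 5.2 gives
$$Q-Q^*\ge j\left(\frac{fk^{-4}}c-\frac{f^3}3\right)+\eta^2\left(1-\frac1c\right).$$
If $j\ge1$, the first term is $\Omega(k^{-8})$. If $j=0$, then $|\eta|\ge c/\Sigma$ because no equal split exists, and the second term is $\Omega(k^{-2}\Sigma^{-2})$. This proves the gap.

Finally, replacing $f$ by a nearby rational $f'$ changes every loss by $O(k^4|f-f'|)$. It therefore suffices to compute $f$, and the value of $L$ corresponding to $Q^*$, to $O(\log(k\Sigma))$ bits. This takes polynomial time. ∎

## 6 Implications

We first record that the grouping of the ads into pods determines the loss. For an inner pod, let
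$$\theta_C=\operatorname{arsinh}\sqrt{\frac{a(C)\,b(C)}{4P}}.$$
Lemma 4.2 gives $h_C/\ell_C=e^{2\theta_C}$, and the last pod has bottom $P/b(C_{\rm last})$. Write $L(C)$ for the loss among the ads of $C$. Substituting into (2) and (3) gives the following.

**Corollary 6.1.** *Every optimal schedule satisfies*
$$\tau=\ln\frac{a(C_{\rm first})\,b(C_{\rm last})}{P}+2\sum_{C\text{ inner}}\theta_C,\qquad L=\sum_CL(C)+P+P\sum_{C\text{ inner}}\big(1-e^{-2\theta_C}\big).$$

The right side of the first equation decreases strictly in $P$, so it determines $P$. For identical ads, it becomes the equation solved by binary search in [DPKA25], after a change of variable.

**Observation 6.2.** *Heterogeneous ads show three behaviors that identical ads do not.*

- **Many different sequences can be optimal.** If all ratios are equal, all inner spans share a point. By Lemma 4.2, the pods other than the first two and the last two can then be permuted arbitrarily, whatever their weights.

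- **Smith's rule can lose an unbounded factor.** Take $a=b=(1,1,w)$ with $w=e^{-\tau/2}$. Showing the light ad at $\tau/2$ and the others at the ends gives loss $3e^{-\tau}$. If the light ad comes last, with gaps $g_1$ and $g_2$, the loss is at least $e^{-g_1}+we^{-g_2}\ge2e^{-3\tau/4}$. An arbitrarily small perturbation makes the latter order the unique sorted one.

- **Mid-session breaks with several ads can be optimal.** Take $a=(1,1,1,1,1)$, $b=(27,27,5,5,5)$, and $\tau=\ln(5/2)$. At the times $(0,\ln2,\ln2,\tau,\tau)$, the values of $FG$ in the four gaps are $20,\ 19.5,\ 20,\ 15$. These satisfy the first-order conditions of the convex timing problem, so the schedule is optimal by Theorem 5.1.

### 6.1 Choosing Which Ads to Display

Suppose that ad $i$ earns $v_i>0$ if shown, and that we want to maximize $R=V-L$, where $V$ is the total value of the ads shown.

**Corollary 6.3.** *A selection and schedule with reward at least $1-O(\epsilon)$ times the optimum can be found within the time bound of Theorem 4.10, with $\ln(\max_i v_i/\min_i v_i)$ added to $N$.*

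*Proof.* In an optimal solution, deleting an ad does not help. So $v_i$ is at least the sum of the terms of $L$ that involve $i$. Summing over the ads shown gives $V\ge2L$, and hence $L\le R$ and $V\le2R$.

Allow Algorithm 1 to skip ads, and add $\lfloor\zeta^{-1}\ln V\rfloor$ to the signature of a non-empty list. Apply the proof of Theorem 4.10 to the optimal selection. Some stored schedule then has reward at least $e^{-\epsilon}V-e^{5\epsilon}L\ge(1-O(\epsilon))R$. ∎

## 7 Conclusion

Letting ads differ turns the convex problem of [DPKA25] into an NP-hard sequencing problem. Its optimal orders still stay close to Smith's order, as measured by width, and this is enough for an approximation scheme.

### 7.1 Limitations/Extensions

**A fully polynomial scheme.** With arbitrarily many ratios, our running time has $\log(1/\epsilon)$ in the exponent. We do not know whether it can be removed, and we have not proved that the logarithm in Theorem 4.9 is necessary.

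**Practical running time.** The constants in the width bound are large, and we ran no experiments. Algorithm 1 can be run with any smaller $K$. It then approximates the best schedule of width at most $K$.

**Other forms of fatigue.** Our proofs use a single fatigue level with a single decay rate. They do not cover ad-specific decay rates or ads of positive length.

## References

[AWZ26] G. Aggarwal, Y. Wang, and M. Zhao. Online advertising with spatial interactions. arXiv:2602.12481, 2026.

[BZ19] M. Baucells and L. Zhao. It is time to get some rest. *Management Science*, 65(4), 2019.

[CDHR08] M. Chrobak, C. Dürr, M. Hurand, and J. Robert. Algorithms for temperature-aware task scheduling in microprocessor systems. arXiv:0801.4238, 2008.

[DKR16] A. Das Gupta, U. S. Karmarkar, and G. Roels. The design of experiential services with acclimation and memory decay: Optimal sequence and duration. *Management Science*, 62(5), 2016.

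[DPKA25] K. G. Darmasubramanian, A. Pareek, A. Khan, and A. Agarwal. Ads that stick: Near-optimal ad optimization through psychological behavior models. arXiv:2509.20304, 2025.

[Emm26] M. T. M. Emmerich. Critical phase transitions in minimum-energy configurations for the exponential kernel family $e^{-|x-y|^q}$ on the unit interval. arXiv:2603.28179, 2026.

[GG64] P. C. Gilmore and R. E. Gomory. Sequencing a one state-variable machine: A solvable case of the traveling salesman problem. *Operations Research*, 12(5), 1964.

[GLS85] P. C. Gilmore, E. L. Lawler, and D. B. Shmoys. Well-solved special cases. In *The Traveling Salesman Problem*. Wiley, 1985.

[GMS13] D. G. Goldstein, R. P. McAfee, and S. Suri. The cost of annoying ads. In *WWW*, 2013.

[IK75] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4), 1975.

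[Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.

[KM08] D. Kempe and M. Mahdian. A cascade model for externalities in sponsored search. In *WINE*, 2008.

[OW13] A. A. Obizhaeva and J. Wang. Optimal trading strategy and supply/demand dynamics. *Journal of Financial Markets*, 16(1), 2013.

[Smi56] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3, 1956.

[Woe00] G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12(1), 2000.
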